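\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\acdec}{\mathrm{dec}^{ac}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\AETD}{\textsc{Anytime-E2D}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Regret Bounds for Anytime-E2D via a Two-Point Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Decision-estimation coefficients bound the regret in sequential decision-making by the value of a one-round game. \citet{kirschner2023} proved such a bound for \AETD, where the max-player chooses a distribution over models subject to an average information constraint. Their analysis bounds a Lagrange multiplier and reaches the constrained game through Sion's minimax theorem. We prove the same result, with the same constants and no further assumptions, by evaluating the game at a single point: an explicit mixture of the true model and the current estimate. The argument treats the constrained and Lagrangian forms of the algorithm at once. It needs no minimax theorem, no saddle point and no bound on the multiplier.
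\end{abstract}

\section{Introduction}

A learner in an unknown environment can afford a poor decision as long as the resulting observation exposes an error in its model. The Estimation-to-Decisions (E2D) framework of \citet{foster2021} turns this principle into an algorithm. In each round, the learner fits a model and plays a game against an adversary, who looks for alternatives that cause large regret and are hard to tell apart from the fit. The value of the game is called a decision-estimation coefficient (DEC).

More concretely, in the \AETD{} algorithm of \citet{kirschner2023}, the adversary in round $t$ may randomize over models, provided that the average divergence from the estimate is at most $\eps_t^2$. If $D_t$ is the value of this game or of its Lagrangian relaxation, their main theorem bounds the regret after $n$ rounds by the largest ratio $D_t/\eps_t^2$ times $\sum_{t \le n} \eps_t^2 + \Est_n$, where $\Est_n$ is the cumulative estimation error.

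The obstacle in the proof is that the true model need not satisfy the constraint. The original analysis therefore moves the constraint into the objective and then controls the multiplier. However, the true model is always available to the adversary \emph{with a small enough probability}. Writing down this probability already proves the theorem.

\paragraph{Contributions}
We give a direct proof of Theorem~1 and Corollary~1 of \citet{kirschner2023}. It consists of one feasibility check and one evaluation of the payoff, and it invokes no other result (Section~\ref{ss:e2d}). The original proof is not long, so we also spell out which of its steps disappear. Sections~\ref{ss:certify} and~\ref{ss:compute} record some by-products that are not needed for the theorem.

\subsection{Related Work}

\citet{foster2021} introduced E2D and the offset DEC, in which information enters as a penalty. Their analysis adds and subtracts this penalty. \citet{foster2023} replaced the penalty by a hard constraint on each model, which gives tighter bounds but calls for a more involved algorithm. The average-constrained DEC, the algorithm studied here and its regret bound are all due to \citet{kirschner2023}. We know of no earlier proof of that bound other than theirs. The observation that the estimate has zero divergence and non-negative gap is also used in their proof, where it bounds the multiplier.

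Closest to our argument is the work of \citet{appel2025} on robust decision-making. Their \emph{fuzzy DEC} lets the adversary choose a sub-probability measure. After their Definition~2, they point out that a model at divergence $2\eps^2$ can be given mass $1/2$, so that the coefficient also controls the regret under distant models. This is the down-weighting idea that we use, and we do not claim it as new. Their regret bound is stated for a fixed-horizon algorithm that eliminates models, and does not cover varying radii or prescribed multipliers. We put the remaining mass on the estimate, which keeps the game unchanged, and choose a weight that yields the anytime bound for both forms of the algorithm.

More broadly, shrinking a point towards a center until it meets a constraint is a classical device. A familiar instance is the use of star-shaped classes in statistical learning \citep{bartlett2005}.

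\section{Setting}

We adopt the setting and notation of \citet{kirschner2023}. Let $\Pi$ be a decision space and $\cM$ a class of models, and write $\cP(\cdot)$ for the probability distributions on a set. A model $g \in \cM$ assigns to each $\pi \in \Pi$ a reward $r_g(\pi)$ and an observation distribution $M_g(\pi)$. The gap and information functions are
\[
\Delta(\pi,g) = \max_{\pi' \in \Pi} r_g(\pi') - r_g(\pi),
\qquad
I_f(\pi,g) = D_{\mathrm{KL}}\big(M_g(\pi)\,\|\,M_f(\pi)\big).
\]
All we use about them is that they take values in $[0,\infty)$ and that $I_f(\pi,f)=0$.\footnote{As in the source, the minimizers that define the algorithm are assumed to exist, and all quantities are assumed measurable. If infinite divergences are allowed, the theorem has content only for $\Est_n<\infty$. In that case the quantity $x_t$ in the proof is almost surely finite, and the proof is unchanged.}
For $\mu \in \cP(\Pi)$ and $\nu \in \cP(\cM)$, their expectations under $\mu \otimes \nu$ are written as bilinear forms $\mu\Delta\nu$ and $\mu I_f \nu$. The point mass at $g$ is $e_g$. Neither $\Pi$ nor $\cM$ has to be finite or convex, and rewards need not be observed.

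The data come from an unknown model $f^* \in \cM$. In round $t$, the learner uses the past data to form an estimate $\hat f_t \in \cM$ and a distribution $\mu_t \in \cP(\Pi)$. It then draws $\pi_t \sim \mu_t$ and observes $y_t \sim M_{f^*}(\pi_t)$. The regret and the estimation error are
\[
R_n = \E\bigg[\sum_{t=1}^n \mu_t \Delta e_{f^*}\bigg],
\qquad
\Est_n = \E\bigg[\sum_{t=1}^n \mu_t I_{\hat f_t} e_{f^*}\bigg].
\]

\section{Regret Minimization via a Two-Point Mixture}

\subsection{The Decision-Estimation Coefficient}

Fix a reference model $f \in \cM$, a radius $\eps>0$ and a multiplier $\lambda \ge 0$. The most that the max-player can gain against $\mu$ in the constrained game and in the Lagrangian game is, respectively,
\begin{align}
V_{\eps}(\mu,f) &= \sup_{\nu \in \cP(\cM)} \big\{ \mu\Delta\nu \;:\; \mu I_f \nu \le \eps^2 \big\}, \tag{C}\label{eq:C}\\
V_{\eps,\lambda}(\mu,f) &= \sup_{\nu \in \cP(\cM)} \big\{ \mu\Delta\nu + \lambda(\eps^2 - \mu I_f \nu) \big\}. \tag{L}\label{eq:L}
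\end{align}
The \emph{average-constrained DEC} and its Lagrangian version are
\[
\acdec_\eps(f) = \inf_{\mu \in \cP(\Pi)} V_\eps(\mu,f),
\qquad
\acdec_{\eps,\lambda}(f) = \inf_{\mu \in \cP(\Pi)} V_{\eps,\lambda}(\mu,f).
\]

\subsection{Anytime Estimation-To-Decisions}\label{ss:e2d}

\AETD{} takes an arbitrary estimation oracle, which supplies $\hat f_t \in \cM$, and a sequence of radii $\eps_t$. The radii are positive, since the bound divides by them. There are two rules for the sampling distribution, and in each case we write $D_t$ for the value attained.
\begin{itemize}
\item \emph{Constrained rule.} Choose $\mu_t$ to minimize $V_{\eps_t}(\cdot,\hat f_t)$. Then
\[ D_t = V_{\eps_t}(\mu_t,\hat f_t) = \acdec_{\eps_t}(\hat f_t). \]
\item \emph{Lagrangian rule.} Given any adapted sequence $\lambda_t \ge 0$, choose $\mu_t$ to minimize $V_{\eps_t,\lambda_t}(\cdot,\hat f_t)$. Then
\[ D_t = V_{\eps_t,\lambda_t}(\mu_t,\hat f_t) = \acdec_{\eps_t,\lambda_t}(\hat f_t). \]
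\end{itemize}

\begin{theorem}[\citealp{kirschner2023}]\label{thm:main}
Under either rule, for every $f^* \in \cM$ and all $n \ge 1$,
\[
R_n \le \esssup \max_{t \le n} \bigg\{\frac{D_t}{\eps_t^2}\bigg\} \bigg(\sum_{t=1}^n \eps_t^2 + \Est_n\bigg).
\]
\end{theorem}

For the Lagrangian rule, this is exactly Theorem~1 of \citet{kirschner2023}. For the constrained rule, replacing $\hat f_t$ by the worst reference model gives their Corollary~1.\footnote{Their Theorem~1 could also be read as running the constrained rule, with $\lambda_t$ appearing only in the bound. This reading is covered too. The term added in \eqref{eq:L} is non-negative for every $\nu$ that is feasible in \eqref{eq:C}, so $\acdec_\eps(f) \le \acdec_{\eps,\lambda}(f)$.}

\begin{corollary}\label{cor:main}
Under the constrained rule, for all $n \ge 1$,
\[
R_n \le \sup_{t \le n,\, f \in \cM} \bigg\{\frac{\acdec_{\eps_t}(f)}{\eps_t^2}\bigg\} \bigg(\sum_{t=1}^n \eps_t^2 + \Est_n\bigg).
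\]
\end{corollary}

For example, if the oracle guarantees $\Est_n \le \beta$ for some $\beta>0$, the choice $\eps_t^2 = \beta/n$ gives $R_n \le 2n \sup_f \acdec_{\sqrt{\beta/n}}(f)$. A choice that does not depend on the horizon is discussed in Section~\ref{ss:certify}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_t = \mu_t I_{\hat f_t} e_{f^*}$ and consider the mixture
\[
\nu_t = p_t\, e_{f^*} + (1-p_t)\, e_{\hat f_t},
\qquad p_t = \frac{\eps_t^2}{\eps_t^2 + x_t}.
\]
Since $\mu_t I_{\hat f_t} \nu_t = p_t x_t \le \eps_t^2$, both \eqref{eq:C} and \eqref{eq:L} give $D_t \ge \mu_t \Delta \nu_t$. Gaps are non-negative, so $\mu_t \Delta \nu_t \ge p_t\, \mu_t \Delta e_{f^*}$. Hence
\begin{equation}\label{eq:round}
\mu_t \Delta e_{f^*} \le \frac{D_t}{p_t} = \frac{D_t}{\eps_t^2}\,\big(\eps_t^2 + x_t\big).
\end{equation}
Bound $D_t/\eps_t^2$ by the essential supremum, sum over $t \le n$ and take expectations.
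\end{proof}

Note that $\nu_t$ is a distribution on two models and not an averaged model, so no convexity of $\cM$ is involved. It appears only in the analysis and may therefore depend on $f^*$.

\paragraph{Comparison with the Original Proof}
Before the final summation, \citet{kirschner2023} rely on the following steps.
\begin{enumerate}
\item Take a saddle point of the offset game and compare it with $e_{\hat f_t}$ to show that $\lambda_t \eps_t^2 \le D_t$.
\item Add and subtract the penalty and maximize over models to get $\mu_t \Delta e_{f^*} \le D_t + \lambda_t(x_t - \eps_t^2)$.
\item Drop the negative term and eliminate $\lambda_t$ using the first step.
\item For the constrained rule, use Sion's theorem \citep{sion1958} to exchange the optimization over $\nu$ and $\lambda$, and take an optimal multiplier for every history. This reduces the constrained rule to the Lagrangian one.
\end{enumerate}
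The evaluation at $\nu_t$ replaces all four. For the Lagrangian rule alone the saving is modest, because steps 1--3 can be condensed to two evaluations followed by the elimination of $\lambda_t$. The main saving is for the constrained rule, which is the one in their pseudocode (Algorithm~1). Its guarantee no longer rests on strong duality or on the existence of an optimal multiplier, and can be proved without defining a Lagrangian at all.

\subsection{Certifying Upper Bounds}\label{ss:certify}

The same mixture helps to evaluate the bound. First, it suffices to control the DEC at the smallest radius. This can also be read off the Lagrangian formula of \citet[Eq.~(7)]{kirschner2023}.

\begin{lemma}\label{lem:monotone}
For every $f \in \cM$, the map $\eps \mapsto \acdec_\eps(f)/\eps^2$ is non-increasing on $(0,\infty)$.
\end{lemma}

A direct proof is given in Appendix~\ref{app:monotone}. With $\eps_t^2 = \beta/t$ and $\sum_{t \le n} 1/t \le 1 + \log n$, Corollary~\ref{cor:main} now gives, for all $n \ge 1$,
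\[
R_n \le n \bigg(1 + \log n + \frac{\Est_n}{\beta}\bigg) \sup_{f \in \cM} \acdec_{\sqrt{\beta/n}}(f).
\]

Second, the weights used in the proof determine the value of the constrained game up to a factor of two. Define
\[
\rho_\eps(\mu,f) = \sup_{g \in \cM} \frac{\mu \Delta e_g}{\eps^2 + \mu I_f e_g}.
\]

\begin{lemma}\label{lem:ratio}
For all $\mu \in \cP(\Pi)$, $f \in \cM$ and $\eps>0$,
\[
\eps^2 \rho_\eps(\mu,f) \le V_\eps(\mu,f) \le 2\eps^2 \rho_\eps(\mu,f).
\]
\end{lemma}

See Appendix~\ref{app:ratio} for the proof.

\subsection{Computational Aspects}\label{ss:compute}

The proof of Theorem~\ref{thm:main} does not use that $\mu_t$ is a minimizer. The bound therefore holds for an inexact solver, with $D_t$ the value of \eqref{eq:C} or \eqref{eq:L} at the distribution it returns. Moreover, \eqref{eq:round} holds by definition with $D_t$ replaced by $\eps_t^2 \rho_{\eps_t}(\mu_t,\hat f_t)$, so one may minimize $\rho$ instead.

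For finite $\Pi$ and $\cM$, this is a quasiconvex program. The condition $\rho_\eps(\mu,f) \le c$ is the system of linear inequalities
\[
\mu \Delta e_g - c\, \mu I_f e_g \le c\,\eps^2 \qquad \text{for all } g \in \cM,
\]
and every $\mu$ satisfies it for $c = \Delta_{\max}/\eps^2$, where $\Delta_{\max}$ is the largest gap. Bisection on $c \in [0,\Delta_{\max}/\eps^2]$ \citep[Section~4.2.5]{boyd2004} finds, after $k$ linear feasibility problems, a distribution $\mu$ with
\[
\eps^2\rho_\eps(\mu,f) \le \inf_{\mu'} \eps^2\rho_\eps(\mu',f) + 2^{-k}\Delta_{\max} \le \acdec_\eps(f) + 2^{-k}\Delta_{\max}.
\]
The second inequality is Lemma~\ref{lem:ratio}. This sampling rule may differ from the constrained rule, but it satisfies Theorem~\ref{thm:main} with $D_t = \acdec_{\eps_t}(\hat f_t) + 2^{-k}\Delta_{\max}$, and it avoids the grid search over $\lambda$ suggested by \citet{kirschner2023}. It amounts to balancing the offset DEC at multiplier $c$ against $c\,\eps^2$, which is the tuning of \citet{foster2021} carried out round by round.

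\section{Conclusion}

The regret bound for \AETD{} follows from one move of the max-player: play the true model with probability $\eps_t^2/(\eps_t^2+x_t)$, and the estimate otherwise. The two terms of the bound are the two terms in this denominator. Duality remains useful for relating the average-constrained and offset coefficients, but the regret analysis does not depend on it.

\appendix

\section{Proofs for Section~\ref{ss:certify}}

\subsection{Proof of Lemma~\ref{lem:monotone}}\label{app:monotone}

\begin{proof}
Let $0<\eps\le\delta$ and $p = \eps^2/\delta^2$, and fix $\mu \in \cP(\Pi)$. If $\mu I_f \nu \le \delta^2$, then $\nu' = p\nu + (1-p)e_f$ satisfies $\mu I_f \nu' \le \eps^2$. Therefore $V_\eps(\mu,f) \ge \mu\Delta\nu' \ge p\,\mu\Delta\nu$. Taking the supremum over such $\nu$, and then the infimum over $\mu$, gives $\acdec_\eps(f) \ge (\eps^2/\delta^2)\,\acdec_\delta(f)$.
\end{proof}

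\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

\begin{proof}
For $g \in \cM$, let $p = \eps^2/(\eps^2 + \mu I_f e_g)$. The mixture $p\,e_g + (1-p)e_f$ is feasible in \eqref{eq:C}, so $V_\eps(\mu,f) \ge p\,\mu\Delta e_g$. The supremum over $g$ gives the first inequality.

For the second, we may assume that $\rho = \rho_\eps(\mu,f)$ is finite. Integrating $\mu\Delta e_g \le \rho\,(\eps^2 + \mu I_f e_g)$ against any feasible $\nu$ gives $\mu\Delta\nu \le \rho\,(\eps^2 + \mu I_f\nu) \le 2\eps^2\rho$.
\end{proof}

\end{document}
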